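# On the Limits of the Lagrange Multiplier Embedding for Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guddat, Guerra and Nowack compared two penalty embeddings with a Lagrange multiplier embedding. Their thesis is that the convex problems form the class on which the latter is sure to succeed. We study this embedding with unit weights and a sufficiently large compactification radius, and call it successful if a curve of stationary points joins its starting point to the level $t=1$.

Under the Enlarged Mangasarian-Fromovitz Constraint Qualification, success requires a stationary point at which all inequality constraints are active. Hence the embedding fails on polytopes with a Slater point, for every objective and every starting point. Under the same qualification, it always succeeds for analytic problems without inequality constraints, convex or not.

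Our main result is a lower bound. For convex problems with quadratic data, deciding success is PSPACE-complete. This holds even for a linear objective, linear inequalities and one ball constraint, with a non-degenerate solution known in advance. On such problems a connecting curve may have to turn exponentially often.

## 1 Introduction

Let $f,h_i,g_j\in C^2(\mathbb R^n,\mathbb R)$, where $i\in I$ (finite) and $j\in J=\{1,\dots,s\}$. We study the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le 0\}.$$

Inequalities, minima and positive parts of vectors are taken componentwise. Choose *starting data* $x^0,v^0,\lambda^0$, $\mu^0>0$ and $w^0<w^1$, and put $\delta:=w^1-w^0$. The Lagrange multiplier embedding of [12] (cf. [8]), with the unit weights used in the examples of [12], is

$$P_3(t):\quad \min\{F(x,v,w,\lambda,\mu,t)\mid H=0,\ G\le0,\ \mu\ge0,\ x\in E(p),\ Q\le q\},\quad t\in[0,1],$$

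where

$$\begin{aligned}
H&:=th(x)+(1-t)(v-v^0),\qquad G:=tg(x)+(1-t)(w-w^1),\\
F&:=t[f(x)+\lambda^TH+\mu^TG]+(1-t)\big[\|x-x^0\|^2-\|\lambda-\lambda^0\|^2-\|\mu-\mu^0\|^2\big]\\
&\qquad+\|v-v^0\|^2+\|w-w^0\|^2,\\
E(p)&:=\{x\mid\|x-x^0\|^2\le p\},\\
Q&:=\|\lambda-\lambda^0\|^2+\|\mu-\mu^0\|^2+\|v-v^0\|^2+\|w-w^0\|^2 .
\end{aligned}$$

Let $\Sigma_{\rm stat}$ be the set of all $(x,v,w,\lambda,\mu,t)$ that give a stationary (KKT) point of $P_3(t)$. We call the embedding *successful* if a continuous path in $\Sigma_{\rm stat}$ joins $(x^0,v^0,w^0,\lambda^0,\mu^0,0)$ to a point with $t=1$. Along this *connecting curve*, $t$ may increase and decrease.

We use the following assumptions.

- **(B1)** $M$ is non-empty and lies in the interior of $E(p)$.
- **(B2)** The Enlarged Mangasarian-Fromovitz Constraint Qualification (EnMFCQ) holds. That is, at every $x\in E(p)$ the vectors $Dh_i(x)$ are linearly independent, and some $\xi$ satisfies
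$$h(x)+Dh(x)\xi=0,\qquad g_j(x)+Dg_j(x)\xi<0\ \text{ if } g_j(x)\ge0,\qquad (x-x^0)^T\xi<0\ \text{ if } x\in\partial E(p).$$

If $I=\emptyset$, the $g_j$ are convex and $g(\hat x)<0$ for some $\hat x$ (a Slater point), then (B1) implies (B2), with $\xi=\hat x-x$.

In [12] it is shown that the EnMFCQ and a regularity condition make the penalty embedding successful for arbitrary objectives. For $P_3(t)$, a non-convex example is given in which the curve returns to $t=0$. Remark 5.1 of [12] then states the thesis that sure success holds for convex problems only. Our first theorem places the dividing line elsewhere.

**Theorem 1.1** *Assume (B1) and (B2). There is a $q_0$, depending on $(P)$, $p$ and the starting data, such that the following holds for all $q>q_0$.*

- *(i) If the embedding is successful, then $(P)$ has a stationary point at which all inequality constraints are active.*
- *(ii) Let $j\in J$ and let $\Gamma>0$ bound $g_j$ from above on $E(p)$. If $\mu_j^0<\delta_j^2/(4\delta_j+8\Gamma)$, then the embedding is not successful.*
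- *(iii) If $J=\emptyset$ and $f,h$ are real analytic, then the embedding is successful.*

For analytic problems satisfying (B1) and (B2), success for all choices of $\mu^0,w^0,w^1$ (and large $q$) is therefore equivalent to $J=\emptyset$. Moreover, a polytope with a Slater point has no point at which all its inequalities are active, since it would then be a bounded cone. By (i), the embedding fails there for every objective once $q$ is large.

One might still hope to describe the convex instances on which the embedding succeeds. Let SUCCESS be the following decision problem. We are given convex rational polynomials $f,g_j$ of degree at most two, $I=\emptyset$, rational starting data and rational $p,q>0$, such that (B1) holds and a Slater point exists. Is the embedding successful?

**Theorem 1.2**

- *(i) SUCCESS is PSPACE-complete.*
- *(ii) For every $k\ge1$ there is a successful instance with $O(k)$ variables and constraints on which $t$ changes direction at least $2^k$ times along every connecting curve.*

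*The instances constructed for (i) and (ii) have a linear objective, $n-1$ linear inequalities and one ball constraint. The origin is the unique solution of $(P)$. All constraints are active there, with independent gradients and positive multipliers. Increasing $p$ and $q$ does not change the answer.*

The difficulty comes from the sign required of the multipliers of $\mu\ge0$. If this sign is reversed, a connecting curve exists for all analytic problems satisfying (B1) and (B2) (cf. Theorem 3.2).

**Remark 1.3** The later papers [4, 5] study generic regularity of multiplier embeddings. Finding the end of a homotopy path is known to be PSPACE-complete for Brouwer maps and for games [11], where the underlying problem is itself PPAD-hard. For simplex pivoting rules, PSPACE-hardness is proved in [1, 10]. Parametric linear programs can have exponentially many breakpoints [14], but there the parameter moves monotonically. We know of no earlier lower bound for $P_3(t)$. Our proof borrows two ideas: geometrically decreasing weights that let a quadratic program evaluate a circuit [9], and the erasure of intermediate results by recomputation [2]. $\square$

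## 2 Theoretical background

For $t<1$ put

$$c:=\frac t{1-t},\qquad m:=\mu^0+\frac c2\,G .$$

Consider a feasible point with $t<1$ and $Q<q$. Write the multipliers of $H=0$, $G\le0$ and $x\in E(p)$ as $\tilde y-t\lambda$, $y-t\mu$ and $\pi$. Since $D_\mu F=2(1-t)(m-\mu)^T$, the KKT system reads

$$t[Df+\tilde y^TDh+y^TDg]+2(1-t+\pi)(x-x^0)^T=0,\tag{2.1}$$

$$\lambda=\lambda^0,\qquad v-v^0=-\tfrac{1-t}2\,\tilde y,\qquad w-w^0=-\tfrac{1-t}2\,y,\tag{2.2}$$

$$H=0,\qquad G\le0,\qquad y\ge t\mu,\qquad (y-t\mu)^TG=0,\tag{2.3}$$

$$m\ge0,\qquad \mu_j\in\{0,m_j\},\ j\in J.\tag{2.4}$$

In (2.1) it is understood that $x\in E(p)$, $\pi\ge0$, and $\pi=0$ in the interior of $E(p)$. From (2.2) we get

$$H=th(x)-\tfrac{(1-t)^2}2\,\tilde y,\qquad G=tg(x)-(1-t)\delta-\tfrac{(1-t)^2}2\,y.\tag{2.5}$$

Maximizing $F$ over $\mu\ge0$ would give, in place of (2.4),

$$\mu=m^+.\tag{2.6}$$

Together with $G\le0$, each of (2.4) and (2.6) implies $0\le\mu\le\mu^0$.

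The following standard lemma will be used repeatedly.

**Lemma 2.1** *Let $L$ be symmetric and positive definite. Restrict each pair $(m_j,\eta_j)$ to a given maximal monotone graph in $\mathbb R^2$. Then $m+L\eta=R$ has exactly one solution. A change $\Delta R$ of the right-hand side gives $\|\Delta\eta\|\le\|\Delta R\|/\lambda_{\min}(L)$ and $\Delta m=\Delta R-L\Delta\eta$.*

**Proof.** The restrictions mean $m\in\partial\psi(\eta)$ for a proper closed convex function $\psi$. So $\eta$ is the minimizer of $\frac12\eta^TL\eta-R^T\eta+\psi(\eta)$. Monotonicity gives $\Delta\eta^TL\Delta\eta\le\Delta\eta^T\Delta R$. $\square$

**Theorem 2.2** ([6]). *Let $C\subset\mathbb R^n$ be non-empty, compact and convex, and let $\Psi:C\times[0,b]\to C$ be continuous. Then $\{(x,t)\mid\Psi(x,t)=x\}$ has a connected subset that meets both $t=0$ and $t=b$.* $\square$

**Theorem 2.3** ([7]). *Given a semialgebraic set, described by a quantifier-free formula with rational coefficients, and two rational points, one can decide in polynomial space whether a path in the set joins the points.* $\square$

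We also use two further known facts. A bounded semianalytic set has finitely many connected components, and their closures are path-connected (cf. [3]). Deciding the truth of a quantified Boolean formula is PSPACE-complete [16].

## 3 On the existence of connecting curves

**Lemma 3.1** *Assume (B1) and (B2). Consider all solutions of (2.1)–(2.3) with $0\le t<1$ that satisfy (2.4) or (2.6). They form a bounded set. At each of its limit points with $t=1$, the point $x$ is stationary for $(P)$.*

**Proof.** It suffices to bound $y\ge0$ and $\tilde y$. By (2.3) and (2.5),

$$th(x)=\tfrac{(1-t)^2}2\,\tilde y,\qquad tg_j(x)\ge\tfrac{(1-t)^2}2\,y_j\quad\text{if } y_j>\mu_j^0.\tag{3.1}$$

This gives a bound for $t\le\frac12$.

Suppose that $(y,\tilde y)$ is unbounded for $t\ge\frac12$. Normalize $(y,\tilde y,\pi/t)$ and pass to a limit $(a,\tilde a,\alpha)\ne0$, with $x\to\bar x$. Then

$$a^TDg(\bar x)+\tilde a^TDh(\bar x)+2\alpha(\bar x-x^0)^T=0.$$

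By (3.1), $\tilde a^Th(\bar x)\ge0$, and $a_j>0$ only if $g_j(\bar x)\ge0$. Also, $\alpha>0$ only if $\bar x\in\partial E(p)$. Multiply by the vector $\xi$ from (B2). All terms become non-positive, which forces $a=0$ and $\alpha=0$. Linear independence then gives $\tilde a=0$, a contradiction.

At a limit point with $t=1$ we have $x\in M$, hence $\pi=0$. If $y_j>0$ in the limit, then eventually $G_j=0$ or $\mu_j>0$. In both cases $m_j>0$, so $0\ge G_j>-2\mu_j^0/c\to0$. Thus $g_j(x)=0$, and (2.1) becomes the KKT condition of $(P)$. $\square$

Let $q_0$ be an upper bound for $Q$ on the set in Lemma 3.1.

**Theorem 3.2** *Assume (B1) and (B2), and let $f,h,g$ be real analytic. Then the closure of the solution set of (2.1)–(2.3), (2.6) contains a path from the starting point to a point with $t=1$, at which $x$ is stationary for $(P)$.*

**Proof.** For given $(x,t)$ with $t<1$, the conditions (2.2), (2.3) and (2.6) determine $v,w,\lambda,\mu,y,\tilde y$ continuously. Indeed, $\tilde y$ is given by (3.1). With $z:=tg(x)-(1-t)\delta$, the remaining conditions say

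$$y=\max\Big\{0,\ \frac{t(\mu^0+cz/2)}{1+t^2(1-t)/4},\ \frac{2z}{(1-t)^2}\Big\}.$$

Hence (2.1) is a variational inequality on $E(p)$. Using the projection onto $E(p)$, we write it as a continuous fixed point problem. For $t=0$ its only solution is $x^0$.

By Theorem 2.2, the connected component of the starting point reaches every level $t<1$. The solution set is semianalytic, and it is bounded by Lemma 3.1. So the closure of this component is path-connected and meets $t=1$. Lemma 3.1 gives the last assertion. $\square$

**Proof of Theorem 1.1.** Follow a connecting curve until it first reaches $t=1$. As long as $Q<q$, we have $Q\le q_0$. By continuity, $Q\le q_0<q$ throughout, so (2.1)–(2.4) hold for $t<1$.

(i) From $m\ge0$ we get $0\ge G\ge-2\mu^0/c$. Hence $g(x)=0$ at the end point, which is stationary by Lemma 3.1.

(ii) The curve passes through the level $t=\delta_j/(\delta_j+2\Gamma)$. There (2.5) gives $G_j\le-(1-t)\delta_j/2$. Hence $m_j\le\mu_j^0-t\delta_j/4<0$, contrary to (2.4).

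(iii) For $J=\emptyset$, both (2.4) and (2.6) are void. The path of Theorem 3.2 therefore yields a path in $\Sigma_{\rm stat}$. $\square$

## 4 On the complexity of connecting curves

In this section $I=\emptyset$, and $f,g_j$ are convex. We call $\sigma\in\{0,1\}^s$ a *state* and write $\mathbf 1:=(1,\dots,1)$.

**Lemma 4.1** *For every state $\sigma$ and every $t\in[0,1)$, the system (2.1)–(2.3) with $\mu_j=\sigma_jm_j^+$, $j\in J$, has exactly one solution. It is continuous in $t$. We call it the branch of $\sigma$ and denote its vector $m$ by $m^\sigma(t)$.*

- *(i) In the region $t<1$, $Q<q$, the set $\Sigma_{\rm stat}$ consists of the parts of the branches on which $m^\sigma\ge0$. The starting point lies on the branch of $\mathbf 1$.*
- *(ii) If $\sigma$ and $\sigma'$ differ only at $j$, then $m_j^\sigma(t)$ and $m_j^{\sigma'}(t)$ have the same sign.*
- *(iii) A point with $m^\sigma(t)\ge0$ also lies on the branch of $\sigma'$ if and only if $m_j^\sigma(t)=0$ wherever $\sigma_j\ne\sigma_j'$.*

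**Proof.** The system is the KKT system of

$$\min_{x,w}\Big\{tf(x)+(1-t)\|x-x^0\|^2+\|w-w^0\|^2+(1-t)\sum_j\sigma_j(m_j^+)^2\ \Big|\ G\le0,\ x\in E(p)\Big\}.\tag{4.1}$$

This problem is strongly convex and has a Slater point. That gives existence, uniqueness and continuity. Statement (i) restates (2.4). A solution with $m_j\le0$ remains a solution when $\sigma_j$ is changed, while for $m_j>0$ the value of $\mu_j$ determines $\sigma_j$. This proves (ii) and (iii). $\square$

A curve in $\Sigma_{\rm stat}$ thus follows one branch until some $m_j$ changes sign. There it changes $\sigma_j$ and reverses the direction of $t$. We first make a piecewise linear model of this mechanism compute. Then we realize the model inside $P_3(t)$.

**Definition 4.2** A *network* is specified as follows. The set $J$ is divided into ordered blocks $B_1,\dots,B_\ell$. Each block is a *gate* (one index), a *barrier* (one index) or a *register* (three indices). The indices in barriers and registers are called *switches*.

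Let $N_0$ be block diagonal. Its block is $1$ for gates and barriers, and

$$\tfrac18(7\,\mathrm{Id}+17uu^T),\qquad u:=(1,-1,1)^T,$$

for registers. The data of the network are rational vectors $a,b$ and a rational block lower triangular matrix $\hat L$ whose diagonal blocks are those of $\mathrm{Id}/32+N_0^2/16$. For $\tau\in\mathbb R$ and a state $\sigma$ that equals $1$ on all gates, the network equations are

$$\hat m+\hat L\hat\eta=a+\tau b,\tag{4.2}$$

$$\hat\eta_j=\sigma_j\hat m_j^+\ \text{ (switches)},\qquad \hat m_j=\min\{\hat\eta_j,0\}\ \text{ (gates)}.\tag{4.3}$$

The *input* of a block $B$ is

$$r_B:=(\mathrm{Id}+\hat L_{BB})^{-1}\Big(a_B+\tau b_B-\sum_{j\notin B}\hat L_{Bj}\hat\eta_j\Big).\qquad\square$$

By Lemma 2.1, applied block by block, (4.2)–(4.3) has a unique solution $(\hat m^\sigma(\tau),\hat\eta^\sigma(\tau))$. It depends Lipschitz continuously on the right-hand side. Each input can be prescribed as an arbitrary rational affine function of $\tau$ and of the $\hat\eta_j$ in earlier blocks.

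We need networks with the following properties, for an integer $T$ and absolute constants $\iota,\iota'>0$.

- **(C1)** There is a *run*: a sequence of states $\sigma^0=\mathbf 1,\dots,\sigma^\nu$ with closed intervals $U_0,\dots,U_\nu$, traversed in this order starting from $\tau=-\infty$. The intervals $U_{i-1}$ and $U_i$ share an end point $\tau_i\in(0,T)$ and lie on the same side of it. The states $\sigma^{i-1}$ and $\sigma^i$ differ in exactly one switch $j_i$. The run either ends at $+\infty$ in the state $\mathbf 1$ (it *accepts*), or it ends at $-\infty$ in a state that differs from $\mathbf 1$ in exactly one barrier (it *rejects*).
- **(C2)** Each $U_i$ is longer than $2\iota$. On its closed $\iota$-neighbourhood, all switch components of $\hat m^{\sigma^i}$ are at least $\iota'$, with one exception at each end point $\tau_k$. The component $j_k$ is unrestricted for $|\tau-\tau_k|<\iota$, and it is at most $-\iota'$ at distance $\iota$ beyond $\tau_k$.
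- **(C3)** For $\tau\notin[0,T]$, each register or barrier $B$ has the input $(1+\operatorname{dist}(\tau,[0,T]))\,r_B^0$, with a fixed vector $r_B^0\ge\mathbf 1$.

**Lemma 4.3** *From a quantified Boolean formula one can construct in polynomial time an integer $T$ and a network satisfying (C1)–(C3), whose run accepts if and only if the formula is true.*

**Proof.** *Step 1: Gates.* A gate has $\hat L_{jj}=3/32$, so $\hat\eta_j=r+\frac{32}3r^+$. Thus $r^+$ is available to all later blocks as an affine expression. Gates can therefore evaluate any circuit built from rational affine maps, $\min$ and $\max$. The resulting coefficients have polynomial length.

*Step 2: Registers.* For a register, $\mathrm{Id}+\hat L_{BB}=\frac{1105}{1024}(\mathrm{Id}+uu^T)$. Number its indices $1,2,3$, let $S:=\{j\mid\sigma_j=0\}$, and put $\kappa:=\frac{256}{1105}(\hat m_B-\hat\eta_B)$. Where $\hat m_B\ge0$, its equations are

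$$\hat\eta_B+\begin{pmatrix}3&1&-1\\1&3&1\\-1&1&3\end{pmatrix}\kappa=r,\qquad\hat\eta_j=0\ (j\in S),\qquad\kappa_j=0\ (j\notin S).$$

Fix $r_2=6$. The following table lists $\kappa_j$ for $j\in S$ and $\hat\eta_j$ for $j\notin S$. We have $\hat m_B\ge0$ exactly when the row of $S$ is non-negative. Its entries are then fixed positive multiples of the $\hat m_j$.

| $S$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $\emptyset$ | $r_1$ | $6$ | $r_3$ |
| $\{3\}$ | $r_1+r_3/3$ | $6-r_3/3$ | $r_3/3$ |
| $\{2,3\}$ | $r_1+(r_3-6)/2$ | $(18-r_3)/8$ | $(3r_3-6)/8$ |
| $\{2\}$ | $r_1-2$ | $2$ | $r_3-2$ |
| $\{1,2\}$ | $(3r_1-6)/8$ | $(18-r_1)/8$ | $r_3+(r_1-6)/2$ |

At the *rest input* $r^0=(10,6,20)$, the rows $\emptyset$ and $\{1,2\}$ are both positive. They represent the bits $0$ and $1$. The bit can be read off as $1-\hat\eta_2/6$.

Now let $\tau$ increase and apply two pulses, one after the other. First $r_1$ falls linearly to $1$ and returns to $10$. Then $r_3$ falls linearly to $-1$ and returns to $20$. Starting with $S=\emptyset$, the run moves

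1. forward with $S=\emptyset$, through the first pulse, until $r_3=0$;
2. backward with $S=\{3\}$ until $r_3=18$;
3. forward with $S=\{2,3\}$ until $r_3=2$;
4. backward with $S=\{2\}$, into the first pulse, until $r_1=2$;
5. forward with $S=\{1,2\}$ past the end of the second pulse, during which the third entry is $r_3+2\ge1$.

At each of the four turns exactly one entry changes sign, and the others stay positive. So these pulses *set* the bit from $0$ to $1$. Their mirror image in $\tau$ *resets* it from $1$ to $0$.

*Step 3: The program.* Let the formula be in prenex form with variables $z_1,\dots,z_k$. Use registers in the order $X_k,Y_k,\dots,X_1,Y_1,X_0$, all initially $0$.

For given values of $z_1,\dots,z_d$, we define a procedure $\Pi_d^\pm(Z)$. It sets ($+$) or resets ($-$) the register $Z$ if the remaining formula is true. For $d=k$ it is a single conditional instruction. For $d<k$ it has five parts:

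1. call $\Pi_{d+1}^+(X_{d+1})$ with $z_{d+1}=0$;
2. call $\Pi_{d+1}^+(Y_{d+1})$ with $z_{d+1}=1$;
3. set or reset $Z$ if $X_{d+1}\wedge Y_{d+1}$ holds (for a universal quantifier) or if $X_{d+1}\vee Y_{d+1}$ holds (for an existential one);
4. call $\Pi_{d+1}^-(Y_{d+1})$ with $z_{d+1}=1$;
5. call $\Pi_{d+1}^-(X_{d+1})$ with $z_{d+1}=0$.

The whole program is $\Pi_0^+(X_0)$, then a *test* of $X_0$, then $\Pi_0^-(X_0)$. By induction, a register is set only when it is $0$ and reset only when it is $1$, and all registers end at $0$. Every condition refers only to registers that precede the target.

Give $\Pi_d^\pm$ exactly $8^{k-d}$ slots, divided into eight equal parts for $d<k$, and leave unused slots idle. Put $T=8^{k+1}$. The instruction in slot $i\in\{0,\dots,T-1\}$ can be computed from the octal digits of $i$ in polynomial time. Hence it is given by a Boolean circuit that can be constructed in polynomial time.

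*Step 4: The clock.* Slot $i$ occupies $\tau\in[i,i+1]$. Let $\bar\tau$ be the projection of $\tau$ onto $[0,T]$, and put

$$\varphi_1:=\big(1-8\operatorname{dist}(\bar\tau-\tfrac14,\mathbb Z)\big)^+,\qquad\varphi_2:=\big(1-8\operatorname{dist}(\bar\tau-\tfrac34,\mathbb Z)\big)^+.$$

On the bounded range in question, $\operatorname{dist}(\cdot,\mathbb Z)$ is a composition of $O(k)$ absolute values and shifts.

To obtain the binary digits of $i$, start with $\zeta=\bar\tau$. For decreasing $d$, take $\min\{1,8(\zeta-2^d)^+\}$ as the next digit and subtract $2^d$ times this digit from $\zeta$. The digits are exact wherever $\varphi_1+\varphi_2>0$.

Truncate the register readings to $[0,1]$, and evaluate Boolean operations by $\min$, $\max$ and $1-(\cdot)$. For each register we obtain signals $C^+,C^-\in[0,1]$, which say that it is to be set or reset. Each signal is formed as the minimum of the condition and an address bit that depends only on the digits. Give the register the input

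$$\begin{aligned}
r_1&=10-9\,[\min\{\varphi_1,C^+\}+\min\{\varphi_2,C^-\}],\qquad r_2=6,\\
r_3&=20-21\,[\min\{\varphi_2,C^+\}+\min\{\varphi_1,C^-\}].
\end{aligned}$$

In each slot, all registers except the addressed one have the rest input, whatever the readings are. The addressed register reads only earlier registers, which are at rest. By Step 2, the run executes the program.

The last block is a barrier with input $1-2\min\{\varphi_1,C\}$. Here $C$, formed in the same way, signals that the slot is the test and $X_0=0$. For a barrier, $\hat m_j$ has the sign of the input.

If the formula is true, the run passes the test and accepts. If it is false, the run turns at the barrier. No block depends on the barrier, so the run then retraces its steps with the barrier changed, and it rejects.

Finally, add $\operatorname{dist}(\tau,[0,T])$ times the rest input to the input of every register and barrier. This gives (C3). Up to translation and reflection, the turns occur in only finitely many local configurations, independent of the formula. So (C2) holds with absolute constants. $\square$

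**Theorem 4.4** *Given $T$ and a network satisfying (C1)–(C3), one can construct in polynomial time an instance of SUCCESS with $n=s$ and with the properties listed at the end of Theorem 1.2. It is successful if and only if the run accepts. In that case, $t$ changes direction at least $\nu$ times along every connecting curve.*

**Proof.** In this proof, $O(\cdot)$ hides factors of size at most $2^{\mathrm{poly}}$, where "poly" is a fixed polynomial in the length of the given data. These factors do not depend on the small rational number $\varepsilon>0$, which is chosen last. All smallness requirements on $\varepsilon$ can thus be met with $\varepsilon=2^{-\mathrm{poly}}$.

*Step 1: The instance.* Let $\Lambda$ be diagonal, with entry $\varepsilon^l$ on the block $B_l$. Put

$$\hat N:=(16\hat L-\tfrac12\mathrm{Id})N_0^{-1},\quad N:=\Lambda\hat N\Lambda^{-1},\quad K:=NN^T,\quad\omega:=\varepsilon^{\ell+1},\quad\beta:=\varepsilon\omega^2 .$$

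The matrix $\hat N$ is block lower triangular with diagonal part $N_0$. Hence

$$N=N_0+O(\varepsilon),\qquad\Lambda^{-1}K\Lambda=\hat N\,(\Lambda^{-2}\hat N^T\Lambda^2)=\hat NN_0+O(\varepsilon).\tag{4.4}$$

With vectors $\gamma,Y$ specified below, let $x^0:=N^{-1}\gamma$ and $y^*:=K^{-1}Y$. Define

$$f(x):=-(y^*)^TNx,\qquad g(x):=Nx+\beta\|x\|^2e_1,$$

where $e_1$ is the first unit vector. Let $\chi$ be the indicator vector of the gates, put $\theta:=c-1$, and define

$$L(t):=\frac{t^2}4\big((1-t)\mathrm{Id}+c^2K\big),\qquad R(t):=\mu^0+t\Big(-\frac\delta2+\frac c2\gamma+\frac{c^2}4Y\Big),\qquad\tilde R:=R-\chi-L\chi .$$

The value $\theta=0$ corresponds to $t=\frac12$. By (4.4),

$$\Lambda^{-1}L(\tfrac12)\Lambda=\hat L+O(\varepsilon).\tag{4.5}$$

Take $w^0=0$, and take $\mu^0$ and $\delta$ from the following table. Here $d:=(1,2,1)^T$, which is orthogonal to $u$.

| block | $\mu^0$ | $\delta$ | $\gamma$ at $\varepsilon=0$ | $Y$ at $\varepsilon=0$ | $R$ at $\varepsilon=0$ |
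|---|---|---|---|---|---|
| gate | $1$ | $1/8$ | $3/8$ | $1/4$ | $1+t(c^2+3c-1)/16$ |
| barrier | $1$ | $4$ | $-2$ | $4$ | $\theta^2$ |
| register | $d$ | $4d$ | $-2d$ | $4d$ | $\theta^2d$ |

Determine $\gamma$ and $Y$ by requiring

$$\tilde R=\omega\Lambda a,\qquad \partial_\theta\tilde R=\Lambda b\qquad\text{at }\theta=0.$$

In each coordinate this is the same nonsingular $2\times2$ linear system. For $\varepsilon=0$, meaning $\Lambda=0$ and $K=N_0^2$, the table gives its solution. To check this for a gate, note that $L/t$ and $(c^2+3c-1)/16$ both have value $3/16$ and derivative $5/16$ at $c=1$.

Thus $\gamma$ and $Y$ differ from the table by $O(\varepsilon)$. For $|\theta|\le\frac12$, Taylor's formula gives

$$\tilde R=\Lambda(\omega a+\theta b)+\theta^2V,\qquad V=O(1),\qquad V_j=\mu_j^0+O(\varepsilon)\ \text{ for switches } j.\tag{4.6}$$

We have $y^*\ge\frac15\mathbf 1$, and $N$ is nonsingular. So the origin is the unique solution of $(P)$ and has the stated properties. The constraint $g_1\le0$ describes a ball, and small positive multiples of $-N^{-1}\mathbf 1$ are Slater points.

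We choose $p,q$ of polynomial length, so large that (B1) holds and that $x\in E(p)$ and $Q\le q$ are inactive at all the $O(1)$-bounded points below. Any larger values work as well.

*Step 2: The end of the interval.* For $t$ near $1$, consider the equations

$$\begin{aligned}
Nx&=-\beta\|x\|^2e_1+t^{-1}\big[(1-t)\delta+\tfrac12(1-t)^2y+2c^{-1}\min\{y/t-\mu^0,0\}\big],\\
N^T(y-y^*)&=-2\beta y_1x-2c^{-1}(x-x^0).
\end{aligned}$$

On the ball of radius $1/10$ about $(0,y^*)$, the right-hand side has Lipschitz constant $O(\beta+1-t)$. At the centre it is $O(1-t)$. Banach's fixed point theorem gives a continuous solution on an interval $[t_1,1]$, where $t_1\ge\frac34$ is independent of $\varepsilon$ and $(1-t_1)^{-1}=O(1)$.

On this solution $y>0$. With $m=\mu=\min\{y/t,\mu^0\}$, it satisfies (2.1)–(2.4). Hence $m^{\mathbf 1}>0$ on $[t_1,1)$, and the branch of $\mathbf 1$ extends continuously to a stationary point of $P_3(1)$.

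*Step 3: The equations of a branch.* Let $t\le t_1$. Comparison with the feasible point $(x,w)=(0,0)$ of (4.1) shows that $x,w,y,G$ are $O(1)$ on every branch. Therefore $m^\sigma>0$ on an interval $[0,t_0]$, where $t_0\le\frac14$ and $t_0^{-1}=O(1)$.

For $t\in[t_0,t_1]$ put $\eta:=y/t$. Equation (2.1) gives $x=x^0+\frac c2N^T(y^*-y)+O(\beta)$. Substituting this into (2.5), we obtain

$$m+L(t)\eta=R(t)+O(\beta).\tag{4.7}$$

Condition (2.3) becomes the maximal monotone relation

$$m_j\le\mu_j^0,\qquad\eta_j\ge\sigma_jm_j^+,\qquad\text{with equality in at least one of the two.}\tag{4.8}$$

So Lemma 2.1 applies, with Lipschitz constant $O(1)$.

*Step 4: Comparison with the network.* Let $\sigma$ equal $1$ on all gates. The pair $(\chi,\chi)$ satisfies (4.8). By (4.6) and Lemma 2.1,

$$(\tilde m,\tilde\eta):=(m-\chi,\ \eta-\chi)=O(\omega+|\theta|).$$

Let $|\theta|\le\theta_0$, where $\theta_0\le\frac12$ is small, independent of $\varepsilon$, and $\theta_0^{-1}=O(1)$. Then $m_j>0$ on the gates and $m_j<\mu_j^0$ on the switches. Hence (4.8) reduces to (4.3) for $(\tilde m,\tilde\eta)$. With $\tau:=\theta/\omega$ we have

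$$\tilde m+L(\tfrac12)\tilde\eta=\omega\Lambda(a+\tau b)+O(\theta^2+\omega^2).$$

By Lemma 2.1, deleting the error term changes the solution by $O(\theta^2+\omega^2)$. Write the resulting solution as $(\omega\Lambda m',\omega\Lambda\eta')$. The relations (4.3) are invariant under positive scaling of each coordinate, so $(m',\eta')$ satisfies them too. By (4.5),

$$m'+\hat L\eta'=a+\tau b+O(\varepsilon)\|\eta'\|.$$

By forward substitution, the network has Lipschitz constant $O(1)$. This gives first $\eta'=O(1+|\tau|)$, and then

$$\begin{aligned}
\tilde m&=\omega\Lambda\big[\hat m^\sigma(\tau)+O(\varepsilon(1+|\tau|))\big]+O(\theta^2+\omega^2),\\
\tilde\eta&=\omega\Lambda\big[\hat\eta^\sigma(\tau)+O(\varepsilon(1+|\tau|))\big]+O(\theta^2+\omega^2).
\end{aligned}\tag{4.9}$$

In the *window* $-1\le\tau\le T+1$ we have $\theta=O(\omega)$. Since $\omega\Lambda^{-1}=O(\varepsilon)$, it follows there that

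$$(\omega\Lambda)^{-1}\tilde m=\hat m^\sigma(\tau)+O(\varepsilon).\tag{4.10}$$

*Step 5: No turns outside the window.* Let $\sigma$ equal $1$ on all gates and registers. We claim that $m^\sigma>0$ at all $t\in[t_0,t_1]$ outside the window.

*Case I: $|\theta|\le\theta_0$.* The gates were treated in Step 4. Let $B=B_l$ be a register or a barrier. Here $|\tau|\ge1$, so $\omega\le|\theta|$ and $\beta\le\varepsilon\theta^2$. For $j\notin B$,

$$L_{Bj}(\tfrac12)=O(\varepsilon),\qquad L_{Bj}(t)-L_{Bj}(\tfrac12)=O(\varepsilon|\theta|).$$

Insert (4.9) for these $j$ into the rows $B$ of (4.7), and use (4.5) and (4.6). This gives $m_B+L_{BB}(t)\eta_B=\rho$, where

$$\rho=\omega\varepsilon^l\big[(\mathrm{Id}+\hat L_{BB})r_B(\tau)+O(\varepsilon|\tau|)\big]+\theta^2\big[\mu_B^0+O(\varepsilon)\big].$$

Consequently,

$$(\mathrm{Id}+L_{BB}(t))^{-1}\rho=\omega\varepsilon^l\big[r_B(\tau)+O((\varepsilon+\theta_0)|\tau|)\big]+\theta^2\big[(\mathrm{Id}+\hat L_{BB})^{-1}\mu_B^0+O(\varepsilon+\theta_0)\big].$$

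By (C3), every component of $r_B(\tau)$ is at least $|\tau|/(T+1)$. The vector $\mu_B^0$ is a positive eigenvector of $\hat L_{BB}$. So both brackets are positive if first $\theta_0$ and then $\varepsilon$ are chosen small enough.

If $\sigma=1$ on $B$, then taking $m_B=\eta_B$ equal to this positive vector solves the block system with the relations (4.3). By Lemma 2.1 it is the only solution. For a barrier with $\sigma_j=0$ we get $m_j=\rho>0$.

*Case II: $|\theta|\ge\theta_0$.* By Lemma 2.1, $m^\sigma$ is within $O(\varepsilon)$ of the solution for $\varepsilon=0$. In that system the blocks are uncoupled. In each block,

$$R_B=\alpha\mu_B^0,\qquad L_{BB}\mu_B^0=\alpha'\mu_B^0,\qquad\alpha\ge\theta_0^2,\quad0<\alpha'=O(1).$$

The solution is $m_B=\min\{1,\alpha/(1+\sigma_B\alpha')\}\,\mu_B^0$, where $\sigma_B$ is the common value of $\sigma$ on $B$. This proves the claim for small $\varepsilon$.

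*Step 6: The component of the starting point.* Combine (C2) and (4.10) with Steps 2, 3 and 5. For each $i$, the set $\{t\mid m^{\sigma^i}(t)\ge0\}$ has a connected component $U_i'$ that corresponds to $U_i$ as follows.

- A finite end point $\tau_k$ of $U_i$ moves by less than $\iota$ in the variable $\tau$.
- An end at $-\infty$ becomes $t=0$, and an end at $+\infty$ becomes $t=1$.
- On $U_i'$, a component of $m^{\sigma^i}$ can vanish only within $\iota$ of an end point $\tau_k$, and only the component $j_k$ can do so.

Let $A_i$ be the closed arc of the branch of $\sigma^i$ over $U_i'$. By Lemma 4.1(ii), $U_{i-1}'$ and $U_i'$ have the same end point near $\tau_i$. By Lemma 4.1(iii), $A_{i-1}$ and $A_i$ meet there.

The same lemma shows that, for $t<1$, the arc $A_i$ meets the stationary parts of other branches only in $A_{i-1}$ and $A_{i+1}$. These parts are semialgebraic, so they have finitely many components. A path from the starting point therefore cannot leave $A_0\cup\dots\cup A_\nu$ before it reaches $t=1$.

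If the run rejects, this chain of arcs returns to $t=0$ and stays in $t<\frac34$. If the run accepts, the chain reaches $t=1$. In that case every connecting curve has to cross each arc between its two neighbours, alternately forward and backward in $t$. $\square$

**Proof of Theorem 1.2.** (i) Hardness follows from Lemma 4.3 and Theorem 4.4.

For membership in PSPACE, note that the constraints of $P_3(t)$ are convex. They have the common Slater point $(\hat x,w^0,\mu^0)$ for all $t\in[0,1]$. Hence the set $Z$ of stationary points together with their multipliers is compact and semialgebraic. Its projection onto $\Sigma_{\rm stat}$ has convex fibres, so it induces a bijection of connected components. Both sets are semialgebraic, so their components are path-connected. Now apply Theorem 2.3 to $Z\cup\{t=1\}$, the starting point (with zero multipliers) and any rational point with $t=1$.

(ii) Use $T=2^k$ slots and a single register, which is set in the even slots and reset in the odd ones. The clock of Lemma 4.3 needs $O(k)$ gates. The run accepts and has $\nu=4\cdot2^k$ turns. Apply Theorem 4.4. $\square$

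## 5 Illustrative examples

**Example 5.1** Consider $\min\{x^2\mid x^2-1\le0\}$ with $x^0=0$, $\mu^0=\delta=1$ and $p,q\ge2$. Equation (2.1) forces $x=0$. On the branch of $\sigma=1$,

$$\mu=\frac{1-c/2}{1+t^2(1-t)/4}.$$

This vanishes at $t=\frac23$. There the curve turns and runs back to $t=0$ with $\mu=0$. The embedding fails although the problem is strictly convex and $x^0$ is its solution. The turning point is of Type 2 in the classification of [13], as is the one in the non-convex Example 4.1 of [12].

**Example 5.2** Consider $\min\{-Yx\mid x\le0\}$ with $Y>0$, $x^0=-2$, $\mu^0=1$, $\delta=4$ and large $p,q$. For simplicity we waive (B1) here. On both branches, $m$ has the sign of

$$R=(1-c)^2+\tfrac14(Y-4)\,tc^2 .$$

The embedding is successful for $Y>4$ and fails for $Y<4$, although the constraint is active at the solution in both cases. The borderline case $Y=4$ is the barrier of Theorem 4.4. There $R$ has a double zero, so a very weak signal from the other blocks can decide the outcome.

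## 6 Concluding remarks

**Remark 6.1** The failure on polytopes does not depend on unit weights. Let $I=\emptyset$, let the $g_j$ be convex with a Slater point $\hat x$, and assume (B1). Allow arbitrary positive definite weight matrices as in [12], with $C$ for $\mu$ and $W$ for $w$. Here $O(\cdot)$ refers to constants independent of $t$ and $q$.

For $t<1$ and $Q<q$, the vector $tG-2(1-t)C(\mu-\mu^0)$ is non-negative and orthogonal to $\mu$. Hence $\mu^TC(\mu-\mu^0)\le0$. So $\mu$ is bounded, $tG=O(1-t)$, and $y^TG=t\mu^TG$ is bounded.

Multiplying the equation for $x$ by $\hat x-x$ and using convexity, we find that $t\,y^T(g(x)-g(\hat x))$ is bounded above. Moreover,

$$t\,y^Tg(x)=y^TG+(1-t)y^T\delta+\tfrac12(1-t)^2y^TW^{-1}y .$$

Thus $y^T[(1-t)\delta-tg(\hat x)]$ is bounded above, and so $y$ is bounded. As in Theorem 1.1(i), for large $q$ a connecting curve can reach $t=1$ only where $g(x)=0$. $\square$

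**Remark 6.2** The ball constraint in Theorem 1.2 serves only to make $M$ compact. The proof works with $\beta=0$. So the theorem holds for linear programs over simplicial cones if (B1) is weakened to the existence of a Slater point in the interior of $E(p)$. If (B1) is kept and $q$ is large, Theorem 1.1(i) shows that one nonlinear constraint is necessary. $\square$

**Remark 6.3** The negative results concern pathfollowing in $\Sigma_{\rm stat}$ for $P_3(t)$, without jumps. They do not concern the classical method of multipliers, whose convergence for convex problems is established in [15]. That method uses the positive part, as in (2.6). The conditions (2.4) and (2.6) agree along the initial curve and separate when some $m_j$ becomes negative.

For analytic data satisfying (B1) and (B2), Theorem 3.2 shows that following (2.6) yields a connecting curve without any convexity assumption. Following (2.4), even a convex problem may have no connecting curve, and no polynomial-time test can recognize the successful convex quadratic instances unless $\mathrm P=\mathrm{PSPACE}$. $\square$
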